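\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Counting the possible values of the volume under the ROC surface
when data are missing not at random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many values of the volume under the ROC surface (VUS) can agree with
the law of the observed data when verification follows a nonignorable logistic
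model and the disease process is not modelled at all. Under two conditions on
observable quantities, the answer is at most three, and at most two if there is a
relevant instrumental variable. Both bounds are attained, and the values can be
any numbers in $(0,1)$. In particular, a relevant instrument need not identify the
VUS. For $K$ classes and an instrument of rank $s$, at most $K-s$ verification
parameters fit the observed law, counted with multiplicity, whatever the number of
covariates. We then construct a confidence set that is valid at every sample size
and, with probability tending to one, is covered by $K-s$ intervals of length of
order $n^{-1/\{2(K-s)\}}$. Matching lower bounds show that the optimal worst-case
rates for the VUS are $n^{-1/6}$ without an instrument and $n^{-1/4}$ with one.
\end{abstract}

\noindent{\small\textsc{Key words:} Honest confidence set; Instrumental variable;
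Nonignorable missing data; Partial identification; ROC analysis; Verification bias.}

\section{Introduction and background}
\label{sec:intro}

When a disease has three ordered stages, the accuracy of a diagnostic test is
commonly summarised by the volume under its ROC surface (VUS), the probability
that the test ranks correctly three subjects drawn one from each stage
\citep{scu,nak}. In many studies the true stage is ascertained for only part of the
sample. If the decision to ascertain it depends on the stage itself, even after
allowing for the recorded variables, verification is nonignorable. The VUS can then
be recovered only through assumptions, and it matters which assumption does the work.

Let $T$ be the test result, $A=(A_1,A_2)$ a vector of covariates, $D_1,\dots,D_K$
the indicators of $K\ge2$ disease classes of positive prevalence, and $V$ the
verification indicator. Put $X=(T,A_1,A_2)$ and $Z=(T,A_1)\in\R^d$. The target is
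\begin{equation}
\mu=\E\{\I(T_1,\dots,T_K)\},
\label{eq:vus}
\end{equation}
where the $T_k$ are independent, $T_k$ has the law of $T$ in class $k$, and
$\I(t_1,\dots,t_K)$ is the probability that $t_1,\dots,t_K$ are in increasing order
once ties are broken at random. This is the VUS for $K=3$, and the area under the
ROC curve for $K=2$. The verification model of \citet{tac} can be written as
\begin{equation}
\Pr(V=1\mid X,D_k=1)=\frac{1}{1+w_ke^{-\beta^\top Z}},\qquad
\gamma=(\beta,w)\in\R^d\times(0,\infty)^K .
\label{eq:model}
\end{equation}
In their notation, $K=3$ and $w_k=\exp(-\beta_0-\lambda_k)$ with $\lambda_3=0$. The
component $A_2$, which is left out of (\ref{eq:model}), is the instrumental
variable. We allow it to be absent.

\citet{tac} support (\ref{eq:model}) with two further assumptions. The instrument is
relevant, that is, it changes the disease probabilities (their condition (D1)), and
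the disease status of verified subjects follows a multinomial logistic model. They
attribute identifiability to the instrument, following \citet{wsk} and
\citet{rki}, and suggest that the disease model could be replaced by a
nonparametric fit. This prompts our question: \emph{if the disease model is
discarded, and perhaps the instrument too, how many values of the VUS remain
possible, and how accurately can they be located?}

Earlier work mostly gives conditions under which exactly one value remains.
Firstly, a parametric disease model can replace the instrument
\citep{tca,bcmi,hyl}. \citet{maity} gives another sufficient condition for a binary
outcome. Secondly, with an unrestricted verification process, a categorical
instrument identifies the law of a categorical outcome if and only if it is
complete. With a single nonignorability coefficient, a monotone likelihood ratio
suffices. Both results are in \citet{bm}, and neither settles (\ref{eq:model}), which
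is parametric and has $K-1$ such coefficients. For incomplete instruments and
unrestricted verification, \citet{csx} obtain interval bounds. Finally, and closest
to our setting, \citet{mk} leave the outcome model free. They show that
identifiability is equivalent to the uniqueness of the solution of an equation in
observable quantities, and develop efficient estimation when it holds. For
instruments whose relevance vanishes, \citet{buc} studies confidence sets obtained
by test inversion. He notes that a second solution may exist, and assumes that it
does not. We know of no bound on the number of solutions, and of no optimal rate
that dispenses with uniqueness and nonsingularity.

In this paper we obtain both. We attach a rank $s\in\{0,\dots,K-1\}$ to the
instrument, with $s\ge1$ exactly when it is relevant, and a multiplicity to each
solution. The multiplicities add up to at most $K-s$, every set of $K-s$ numbers in
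$(0,1)$ occurs as the set of possible volumes, and the multiplicities govern the
rates of convergence. Relevance alone therefore identifies the area under the ROC
curve, but can leave two arbitrary values for the VUS.

Several tools are borrowed. Our moment equation is of the type used by \citet{ck}
and \citet{mk}. We measure its failure in the norm of \citet{bie} and invert a test,
as in \citet{sw}. Zeros of exponential sums were used by \citet{ddm} to bound an
identified set in a panel model. Slow rates caused by singular information are known
in parametric models \citep{rcbr}. Limits of spaces of exponentials, which drive our
upper bound, are familiar from multivariate interpolation \citep{dbr}.

Section~\ref{sec:prop} gives the count and defines the confidence set.
Section~\ref{sec:asy} establishes its validity and optimal length.
Section~\ref{sec:app} returns to the models of \citet{tac} and to the choice of
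instruments, and Section~\ref{sec:concl} discusses limitations. Two longer arguments
are in the Appendix.

\section{The proposal}
\label{sec:prop}

We propose to retain every verification parameter that fits the data. Write the law
of one observation as $P=(P_0,P_1,\dots,P_K)$, where
\[
P_0(dx)=\Pr(X\in dx,V=0),\qquad P_k(dx)=\Pr(X\in dx,V=1,D_k=1).
\]
Call $\gamma$ a \emph{candidate} for $P$ if (\ref{eq:model}), combined with some law
of $(X,D_1,\dots,D_K)$, generates $P$. This happens if and only if
\begin{equation}
e^{\beta^\top z}P_0=\sum_{k=1}^Kw_kP_k .
\label{eq:cand}
\end{equation}
Indeed, under (\ref{eq:model}) the unverified subjects of class $k$ contribute the
measure $w_ke^{-\beta^\top z}P_k$, and these contributions add up to $P_0$.
Conversely, if (\ref{eq:cand}) holds, then
\begin{equation}
\Pr(X\in dx,D_k=1)=(1+w_ke^{-\beta^\top z})P_k(dx)
\label{eq:full}
\end{equation}
is a probability law that generates $P$. For any $\gamma$, let $\mu(\gamma;P)$ be
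the volume (\ref{eq:vus}) computed from the class laws proportional to
(\ref{eq:full}). The identified set is
\[
\cM(P)=\{\mu(\gamma;P):\gamma\text{ is a candidate for }P\}.
\]

Let $P$ have at least one candidate. Then $P_0$ has the same null sets as the law of
$X$. With $r_k=dP_k/dP_0$ and $r=(r_1,\dots,r_K)^\top$, equation (\ref{eq:cand}) says
that $w^\top r(X)=e^{\beta^\top Z}$ almost surely (a.s.). For such $P$, we consider
the conditions
\begin{enumerate}[(C1)]
\item the support of $Z$ contains a product of $d$ sets of $K+1$ points each;
\item the measures $P_1,\dots,P_K$ are linearly independent.
\end{enumerate}
Condition (C1) holds if the support of $Z$ has an interior point; categorical
covariates are discussed below. Condition (C2) involves verified subjects only. It is
necessary for the number of candidates to be finite, because a relation
$\sum_kv_kP_k=0$ allows any small multiple of $v$ to be added to $w$.

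Define the \emph{rank} of the instrument by
\[
s=K-\dim\cN,\qquad \cN=\{v\in\R^K: v^\top r(X)\text{ is a.s.\ a function of }Z\}.
\]
Since $w\in\cN$, we have $0\le s\le K-1$. By (\ref{eq:model}) and (\ref{eq:full}),
$r(X)$ is a function of $Z$ if and only if all the probabilities $\Pr(D_k=1\mid X)$
are. Thus $s\ge1$ exactly when there is a relevant instrument.

Let $\cL$ be the space of functions $F$ on $\R^d$ such that $F(Z)=v^\top r(X)$ a.s.\
for some $v\in\R^K$. Call a finite-dimensional space of smooth functions
\emph{invariant} if it is closed under all partial derivatives. The
\emph{multiplicity} of a candidate $\gamma=(\beta,w)$ is
\[
m(\gamma)=\sup\{\dim Q: Q\text{ is an invariant space of polynomials, }
Qe^{\beta^\top z}\subset\cL\}.
\]
The constants show that $m(\gamma)\ge1$. We call $\gamma$ \emph{simple} if
$m(\gamma)=1$. An invariant space of polynomials of dimension at least two contains a
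nonzero linear form. Hence $\gamma$ is simple if and only if
$(u^\top z)e^{\beta^\top z}\notin\cL$ for all $u\ne0$. Under (C2), this is the usual
requirement that the derivative of equation (\ref{eq:cand}) in $\gamma$ be injective.

\begin{theorem}
\label{th:count}
Under (C1) and (C2), the candidates for $P$ satisfy
\[
\sum_{\gamma}m(\gamma)\le K-s .
\]
In particular, $\cM(P)$ has at most $K-s$ elements.
\end{theorem}

\begin{proof}
By (C2), each $F\in\cL$ has a unique coefficient vector $v(F)$, which lies in $\cN$.
In particular, distinct candidates have distinct slopes $\beta$.

Suppose that the sum exceeds $K-s$. An invariant space of polynomials has invariant
subspaces of every smaller dimension: add, one at a time, a polynomial of least degree
outside the current subspace. We can therefore choose slopes $\beta_j$ of finitely
many candidates, and invariant spaces $Q_j$, so that
\[
E=\bigoplus_jQ_je^{\beta_j^\top z}\subset\cL,\qquad \dim E=K-s+1 .
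\]
The sum is direct because its terms lie in different joint generalised eigenspaces of
the partial derivatives. We show that $F\mapsto v(F)$ is injective on $E$, which
contradicts $\dim\cN=K-s$.

If $v(F)=0$, then $F(Z)=0$ a.s., so by continuity $F$ vanishes on the grid in (C1).
The operator $\partial/\partial z_i$ maps $E$ into itself and has real eigenvalues. By
the Cayley--Hamilton theorem, the restriction $f$ of $F$ to a line parallel to the
$i$th axis is annihilated by a product of at most $K+1$ operators $d/dx-b$ with $b$
real. Such a function vanishes identically if it has $K+1$ zeros, by induction and
Rolle's theorem applied to $e^{-bx}f(x)$. Using this in each coordinate in turn gives
$F\equiv0$.
\end{proof}

If $A_1$ has categorical components, it is enough that the conditions hold in one
stratum. Precisely, write $Z=(Z',Z'')$, where $Z''$ is not confined to a hyperplane
and, after a shift, $\Pr(Z''=0)>0$. Suppose that, on $\{Z''=0\}$, the vector $Z'$
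satisfies (C1) and the restrictions of the $P_k$ satisfy (C2). In the proof above,
$v(F)=0$ now gives $F\in E_0=\{F\in E:F(\cdot,0)\equiv0\}$, so we must show that
$E_0=\{0\}$. Otherwise $E_0$ contains a common eigenvector $e^{b^\top z'}G_0(z'')$ of
the derivatives in $z'$. The functions $G$ with $e^{b^\top z'}G(z'')\in E$ form an
invariant space, of dimension at least two because $G_0(0)=0$. This space contains
either two distinct exponentials, or an exponential and its product with a nonzero
linear form. In both cases it contains a function $G$ whose zero set is a hyperplane
through $0$. Then $v(e^{b^\top z'}G)=0$ by (C2) in the stratum, so $G(Z'')=0$ a.s., a
contradiction. Theorem~\ref{th:count}, and with it Theorem~\ref{th:upper} below, thus
holds in this setting too.

The bound is attained, and nothing forces the surviving volumes to be close.

\begin{theorem}
\label{th:sharp}
Let $0\le s\le K-1$, and let $\cM\subset(0,1)$ have $K-s$ elements. There is a law $P$
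satisfying (C1) and (C2) such that $\cM(P)=\cM$. In this law, $Z=T$ has a positive
density on a compact interval, and the instrument has $s+1$ levels and rank $s$.
\end{theorem}

The proof is in Appendix~\ref{app:A}. For example, even with a valid and relevant
binary instrument, unlimited data may be unable to decide whether the VUS is $1/6$ or
$0.99$, while excluding every other value.

Inference should therefore allow for disconnected sets. Consider $n$ independent
observations, with empirical law $\widehat P$, and assume that
\begin{enumerate}[(C1)]
\setcounter{enumi}{2}
\item $X$ lies in a known compact set $\cX$, and the true $\gamma$ lies in a known
compact set $\Gamma\subset\R^d\times(0,\infty)^K$.
\end{enumerate}
For a finite signed measure $\nu$ on $\cX$, let
\[
\|\nu\|^2=\iint e^{-|x-y|^2/2}\,\nu(dx)\,\nu(dy).
\]
This is the integral of the squared modulus of the Fourier transform of $\nu$ against
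the standard normal law. Hence $\|\cdot\|$ is a norm, and $\|\nu\|\le|\nu|(\cX)$. By
dominated convergence, weakly convergent measures of uniformly bounded variation
converge in this norm. Put
\[
\Psi_P(\gamma)=e^{\beta^\top z}P_0-\sum_kw_kP_k,\qquad
\Gamma(P,\varepsilon)=\{\gamma\in\Gamma:\|\Psi_P(\gamma)\|\le\varepsilon\}.
\]
With $e_i=(1-V_i)e^{\beta^\top Z_i}-V_i\sum_kw_kD_{ki}$, the empirical criterion is
\begin{equation}
\|\Psi_{\widehat P}(\gamma)\|^2=\frac1{n^2}\sum_{i=1}^n\sum_{\ell=1}^n
e_ie_\ell\exp(-|X_i-X_\ell|^2/2).
\label{eq:crit}
\end{equation}
Also, $\widehat\mu(\gamma)=\mu(\gamma;\widehat P)$ is the inverse probability weighted
estimator of \citet{tac}, evaluated at $\gamma$. Let $H$ bound $e^{\beta^\top z}$, $w_k$
and $1+w_ke^{-\beta^\top z}$ on $\Gamma\times\cX$, and let
$\widehat p_k=n^{-1}\sum_iV_iD_{ki}$. For $\alpha\in(0,1)$, set
\[
\varepsilon_n=H\sqrt{\frac{2}{\alpha n}},\qquad
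h_n=\frac{H^K}{\widehat p_1\cdots\widehat p_K}\sqrt{\frac{2K}{\alpha n}} .
\]
Our confidence set is
\begin{equation}
C_n=[0,1]\cap\bigcup_{\gamma\in\Gamma(\widehat P,\varepsilon_n)}
[\widehat\mu(\gamma)-h_n,\ \widehat\mu(\gamma)+h_n],
\label{eq:Cn}
\end{equation}
with $C_n=[0,1]$ if some $\widehat p_k$ is zero. It requires no disease model, and no
knowledge of $s$ or of the multiplicities.

\section{Asymptotic behaviour}
\label{sec:asy}

Call a confidence set \emph{honest} over a class of laws if, for each $P$ in the class
and each candidate $\gamma\in\Gamma$ for $P$, it contains $\mu(\gamma;P)$ with
probability at least $1-\alpha$. Neighbourhoods refer to weak convergence of laws on
$\cX\times\{0,\dots,K\}$, and $\mathrm{Leb}$ denotes Lebesgue measure.

\begin{theorem}
\label{th:upper}
Suppose that (C3) holds.
\begin{enumerate}[(a)]
\item For every $n$, $C_n$ is honest over all laws generated by (\ref{eq:model}).
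\item Let $P^*$ satisfy (C1) and (C2), with rank $s$ and candidates of multiplicities
$m_1,\dots,m_J$. There are a neighbourhood $\cU$ of $P^*$ and a constant $c$ with the
following property. For all $P\in\cU$ and all $n$, with probability at least $1-c/n$,
the set $C_n$ is covered by $m_1+\dots+m_J\le K-s$ intervals, of which $m_j$ have length
at most $cn^{-1/(2m_j)}$, $j=1,\dots,J$. In particular,
\[
\sup_{P\in\cU}\E_P\{\mathrm{Leb}(C_n)\}=O\big(n^{-1/\{2(K-s)\}}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix a candidate $\gamma\in\Gamma$ and write $\mu=\mu(\gamma;P)$. The terms of the
double sum (\ref{eq:crit}) with $i\ne\ell$ have mean $\|\Psi_P(\gamma)\|^2=0$, so
(\ref{eq:crit}) has mean at most $H^2/n$. By Markov's inequality,
$\gamma\in\Gamma(\widehat P,\varepsilon_n)$ with probability at least $1-\alpha/2$. Next,
let $W_{ki}=V_iD_{ki}(1+w_ke^{-\beta^\top Z_i})$ and
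\[
U=\frac1{n^K}\sum_{i_1,\dots,i_K}\{\I(T_{i_1},\dots,T_{i_K})-\mu\}\prod_{k=1}^KW_{ki_k}.
\]
Only distinct indices contribute. Up to a factor at most one, $U$ is thus a U-statistic
of order $K$ whose kernel has mean zero and is bounded by $H^K$. The variance of such a
statistic is at most $K/n$ times that of its symmetrised kernel \citep{hoe}, so
$\E(U^2)\le KH^{2K}/n$. When all $\widehat p_k>0$,
\[
|U|=|\widehat\mu(\gamma)-\mu|\prod_k\Big(\frac1n\sum_iW_{ki}\Big)
\ge|\widehat\mu(\gamma)-\mu|\prod_k\widehat p_k .
\]
By Chebyshev's inequality, $|\widehat\mu(\gamma)-\mu|>h_n$ has probability at most
$\alpha/2$.

(b) Lemma~\ref{lem:cover} in Appendix~\ref{app:B} gives a neighbourhood $\cU_1$ of $P^*$
such that, if $\widehat P\in\cU_1$ and $n$ is large, $\Gamma(\widehat P,\varepsilon_n)$ is
a union of $\sum_jm_j$ sets, $m_j$ of them of diameter $O(n^{-1/(2m_j)})$. Shrink $\cU_1$
so that the masses of $P_1,\dots,P_K$ are bounded away from zero on it. Then
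$h_n=O(n^{-1/2})$ when $\widehat P\in\cU_1$.

The logarithms of the weights in (\ref{eq:full}) are Lipschitz in $\gamma\in\Gamma$,
uniformly on $\cX$. Changing them by at most $\eta$ moves each normalised class law by
at most $2\eta$ in total variation, and the volume by at most $2K\eta$. So $\widehat\mu$
is Lipschitz with a nonrandom constant, and each of the sets above contributes to
(\ref{eq:Cn}) a subset of one interval of the stated length.

Finally, $\cU_1$ contains a set $\{P:\max_{l\le L}|\int f_l\,d(P-P^*)|<2\tau\}$ with
bounded continuous $f_l$. Let $\cU$ be the same set with $\tau$ in place of $2\tau$.
Chebyshev's inequality gives $\Pr(\widehat P\notin\cU_1)\le c/n$ uniformly over $\cU$.
Enlarging $c$ takes care of small $n$.
\end{proof}

Near a law whose candidates are all simple, $C_n$ has total length of order $n^{-1/2}$,
even if there are several candidates. We now show that the slower rates cannot be
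avoided, and that assuming identifiability does not remove them.

Take $Z=T$. The invariant spaces of polynomials are then those of all polynomials below
a given degree. A candidate $(\beta,w)$ for $P^*$ of multiplicity $m\ge2$ therefore comes
with vectors $v^{(0)}=w,v^{(1)},\dots,v^{(m-1)}$ such that
\[
t^ie^{\beta t}P^*_0=\sum_kv_k^{(i)}P^*_k .
\]
For small $b$, put $w(b)=\sum_{i<m}b^iv^{(i)}/i!$, $\gamma(b)=(\beta+b,w(b))$ and
$\psi(b)=\mu(\gamma(b);P^*)$.

\begin{theorem}
\label{th:lower}
Let $Z=T$, and suppose that (C3) holds.
\begin{enumerate}[(a)]
\item Let $P^*$ satisfy (C1) and (C2). Suppose that it has a candidate in the interior
of $\Gamma$ with multiplicity $m\ge2$ and $\psi'(0)\ne0$. For each neighbourhood of $P^*$
there is $c>0$ such that, for all $n$, every confidence set $C'_n$ that is honest over
this neighbourhood satisfies
\[
\E_{P^*}\{\mathrm{Leb}(C'_n)\}\ge cn^{-1/(2m)} .
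\]
\item Let $0\le s\le K-2$ and $\cX=[1/4,3/4]\times\{0,\dots,s\}$, and let
$(0,\mathbf 1)$ be interior to $\Gamma$. There is a law $P^*$ of rank $s$, generated by
verification completely at random, to which (a) applies with $m=K-s$. For this law the
bound holds even if honesty is required only over those laws in the neighbourhood that
have rank $s$ and a single, simple candidate.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $S(x)=\sum_{i<m}x^i/i!$. For small $b$, define
\[
P^b_0=c_b\,e^{-bt}S(bt)P^*_0,\qquad P^b_k=c_bP^*_k\quad(k=1,\dots,K),
\]
where $c_b$ normalises the total mass. Then $e^{(\beta+b)t}P_0^b=\sum_kw_k(b)P_k^b$.
Thus $\gamma(b)\in\Gamma$ is a candidate for $P^b$, with volume $\psi(b)$. Since
$e^{-bt}S(bt)=1+O(|b|^m)$ uniformly on $\cX$, the $\chi^2$ divergence of $P^b$ from
$P^*$ is $O(b^{2m})$. By Pinsker's inequality, the laws of the two samples are at total
variation distance $O(\sqrt n\,|b|^m)$.

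Take $b_n=c'n^{-1/(2m)}$ with $c'$ small. For $0<b\le b_n$, the law $P^b$ is in the given
neighbourhood and this distance is at most $(1-\alpha)/2$. Honesty at $P^b$ gives
$\Pr_{P^*}\{\psi(b)\in C_n'\}\ge(1-\alpha)/2$. The values $\psi(b)$, $0<b\le b_n$, fill an
interval of length at least $|\psi'(0)|b_n/2$. Integrating over this interval proves (a).

(b) Let $B_k(t)=\binom{K-1}{k-1}t^{k-1}(1-t)^{K-k}$, $k=1,\dots,K$. These polynomials sum
to one and form a basis of those of degree less than $K$. Let $\cN_0$ be the
$m$-dimensional space of vectors $v$ for which $\sum_kv_kB_k$ has degree less than
$m=K-s$. Choose $u_0,\dots,u_s\in\R^K$ that sum to zero and span $\cN_0^\perp$. The
coordinates of each $u_a$ sum to zero, because $\mathbf 1\in\cN_0$. Let $T$ have density
proportional to $e^{\theta t}$ on $[1/4,3/4]$, and let $A_2$ be uniform on
$\{0,\dots,s\}$ and independent of $T$. For a small $\tau>0$, set
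\[
\Pr(D_k=1\mid T=t,A_2=a)=B_k(t)+\tau u_{ak},
\]
and let $V$ be an independent fair coin. Call the observed law $P^*$. Then
$r_k=B_k+\tau u_{ak}$ and $\cN=\cN_0$, and (C1) and (C2) hold. The space $\cL$ contains
all polynomials of degree less than $m$. By Theorem~\ref{th:count}, $(0,\mathbf 1)$ is the
only candidate, and its multiplicity is $m$.

Let $\varphi(\theta)$ be the volume of this candidate. Under $\gamma(b)$, the density of
$T$ in class $k$ is proportional to $B_k(t)e^{\theta t}\{1+w_k(b)e^{-bt}\}$. At $b=0$, the
logarithm of this expression has derivative $t$ in $\theta$ and $(v_k^{(1)}-t)/2$ in $b$.
Constants cancel on normalising, so $\psi'(0)=-\varphi'(\theta)/2$.

As $\theta\to\infty$, the total variation distances between the class laws tend to zero,
so $\varphi(\theta)\to1/K!$. On the other hand, the joint density of $(T_1,\dots,T_K)$ is
a symmetric function times $\exp\{\sum_kk\,\mathrm{logit}\,t_k\}$. Among the orderings of
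$K$ distinct values it is strictly largest at the increasing one, by the rearrangement
inequality. Hence $\varphi(0)>1/K!$. We can therefore fix $\theta$ with
$\varphi'(\theta)\ne0$, and (a) applies.

It remains to examine the laws $P^b$, $b>0$, which are the only ones at which honesty was
used. Passing from $P^*$ to $P^b$ multiplies $r$ by a positive function of $t$, so $\cN$
and $s$ are unchanged. If $\beta'$ is the slope of a candidate for $P^b$, then
$e^{(\beta'-b)t}S(bt)$ is a polynomial on $[1/4,3/4]$, which forces $\beta'=b$. If this
candidate were not simple, then $tS(bt)=\sum_kv_kB_k(t)$ for some $v\in\cN_0$. This is
impossible, because $tS(bt)$ has degree $m$.
\end{proof}

\section{Application}
\label{sec:app}

We begin with a three-class example that can be checked by hand. Let $Y$ be uniform on
$(0,1)$ and $T=\log(1+2Y)$. Let the disease probabilities be $(1-Y)^2$, $2Y(1-Y)$ and
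$Y^2$, and let each subject be verified on the toss of a fair coin. Then $r$ is the vector
of disease probabilities, and
\[
(1,1,1)\,r=1,\qquad(1,2,3)\,r=e^{T},\qquad(1,3,9)\,r=e^{2T}.
\]
The coin is thus indistinguishable from two nonignorable mechanisms, with slopes $1$ and
$2$. By Theorem~\ref{th:count}, no other mechanism of the form (\ref{eq:model}) fits. Now
introduce a binary instrument, independent of $Y$, which adds $\frac12Y(1-Y)(1,-2,1)$ to
the disease probabilities when it equals $1$. It changes all three probabilities at every
value of $T$, so it satisfies condition (D1) of \citet{tac} in its strongest reading. It
eliminates the third candidate and leaves the first two.

There is no conflict with the asymptotic theorem of \citet{tac}, which also assumes a
multinomial logistic model. The next result shows that this model gives identifiability
without an instrument. For $K=2$, uniqueness in case (iii) is known \citep{bcmi,hyl}.

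\begin{proposition}
\label{pr:unique}
Under (C1) and (C2), there is a single, simple candidate in each of these cases:
\begin{enumerate}[(i)]
\item $s=K-1$;
\item no combination $u^\top Z$ with $u\ne0$ is a.s.\ bounded;
\item the support of $X$ has an interior point, and $\Pr(D_k=1\mid X=x,V=1)$ is
proportional to $c_ke^{\eta_k^\top x}$, with $c_k>0$ and distinct $\eta_1,\dots,\eta_K$.
\end{enumerate}
\end{proposition}

\begin{proof}
Case (i) follows from Theorem~\ref{th:count}. For the others, fix a candidate $(\beta,w)$.
A second candidate, or a multiplicity above one, gives $u\ne0$ and $v$ such that
\[
\frac{v^\top r(X)}{w^\top r(X)}=e^{u^\top Z}\ \text{ with all }v_k>0,\qquad\text{or}\qquad
\frac{v^\top r(X)}{w^\top r(X)}=u^\top Z .
\]
The ratio lies between $\min_kv_k/w_k$ and $\max_kv_k/w_k$, so $u^\top Z$ is bounded in both
cases. This proves (ii). In (iii), the ratio equals
$\sum_kv_kc_ke^{\eta_k^\top x}/\sum_kw_kc_ke^{\eta_k^\top x}$, and the identities extend to
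all $x$ by analyticity. Distinct exponentials are linearly independent over the polynomials.
This excludes the second identity. The first would make the finite set $\{\eta_k\}$
invariant under translation by $(u,0)$, which is impossible.
\end{proof}

Case (ii) offers little protection in practice. Take two of the full-data laws behind
Theorem~\ref{th:sharp}, and mix each with a small component having unbounded $T$, keeping its
own $\gamma$. Both observed laws are then identified. They are arbitrarily close in total
variation, while their volumes have hardly moved.

\citet{tac} also suggest selecting the instruments from the data. Without a disease model,
the next result describes how much the answer can depend on this selection.

\begin{proposition}
\label{pr:select}
If (C1) and (C2) hold with $Z=X$, then all choices of $A_2$ among the covariates together
produce at most $K$ values of $\mu$. Conversely, let $\mu_1,\dots,\mu_K\in(0,1)$ be distinct.
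There is an observed law with $K$ covariates such that, for each $j$, taking all covariates
except the $j$th as instruments gives a model that fits exactly, has $s=K-1$, and identifies
$\mu=\mu_j$.
\end{proposition}

\begin{proof}
A choice of instruments sets some coordinates of $\beta$ to zero in the model with $Z=X$. The
first claim thus follows from Theorem~\ref{th:count}. For the second, order the $\mu_j$
decreasingly, which only relabels the covariates, and repeat Steps 1 and 2 of
Appendix~\ref{app:A} with covariates $a\in[0,1]^K$. Replace $G_0$ by its product with the
uniform law, $G_j$ by its product with the law of density proportional to $e^{a_j}$, and
$b_jt$ by $b_jt+a_j$. The argument is unchanged, and yields candidates with volumes $\mu_j$,
the $j$th involving only $(t,a_j)$. The $r_k$ span the same space as the functions
$e^{b_lt+a_l}$, $l=1,\dots,K$. In this space only the multiples of $e^{b_jt+a_j}$ are
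functions of $(t,a_j)$. Hence $s=K-1$, and Theorem~\ref{th:count} gives uniqueness.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Under (C1) and (C2), the logistic verification model alone reduces the VUS to at most three
values, and each unit of instrument rank lowers this bound by one. The same count determines
the optimal worst-case length of an honest confidence set. It is of order $n^{-1/6}$ without
an instrument and $n^{-1/4}$ with an instrument of rank one, while rank two restores the
parametric rate.

These are statements about rates. The constants in Theorem~\ref{th:upper}(b) depend on
$P^*$, and the thresholds in (\ref{eq:Cn}) are conservative. We have not studied the procedure
numerically, and practical use would call for sharper calibration.

The count also depends on the link. Let $Z=T$, $y=e^{-T}$ and
$\eta_1<\dots<\eta_K<\zeta_1<\dots<\zeta_K$. For any permutation $\sigma$, the disease
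probabilities $e^{\zeta_{\sigma(k)}y}/\sum_le^{\zeta_ly}$ and the log-log verification
probabilities $\exp\{-(\zeta_{\sigma(k)}-\eta_k)y\}$ produce the same observed law. The log-log
link therefore allows $K!$ parameter values under (C1) and (C2). We do not know the largest
possible number for this link, or for the probit link.

\appendix
\section{Observed laws with prescribed volumes}
\label{app:A}

We prove Theorem~\ref{th:sharp}. The idea is to make the $j$th candidate assign almost all
unverified subjects to class $j$. Enlarge $\cM$ to a set of $K$ numbers
$\mu_1>\dots>\mu_K$ in $(0,1)$.

\medskip\noindent\emph{Step 1: a limiting configuration.}
For independent standard normal variables $\xi_k$, let
\[
h(\sigma)=\Pr(\xi_1+\sigma<\xi_2+2\sigma<\dots<\xi_K+K\sigma),
\]
and let $g(\sigma)$ be the same probability without the first inequality. Both are
continuous, $g>h$, and $h$ increases strictly from $0$ to $1$ on $\R$. Choose $\sigma\ne0$
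slightly below $h^{-1}(\mu_1)$, so that $\mu_2<h<\mu_1<g$. For $\omega\in(0,1)^K$, put
\[
f_1(\omega)=(1-\omega_1)h+\omega_1g,\qquad f_j(\omega)=(1-\omega_j)h\quad(j\ge2).
\]
The map $f$ is affine with invertible linear part $\Lambda$, and
$f(\omega^*)=(\mu_1,\dots,\mu_K)$ for some $\omega^*\in(0,1)^K$. Fix a closed ball
$\Omega\subset(0,1)^K$ centred at $\omega^*$. For $\omega\in\Omega$, let $p_0,\dots,p_K$ be the
positive masses with sum one and $p_0/(p_0+p_k)=\omega_k$.

\medskip\noindent\emph{Step 2: $K$ exact candidates.}
For large $R$, let $b_k=R+k\sigma$. Let $G_0,G_1,\dots,G_K$ be the normal laws with unit
variance and means $0,b_1,\dots,b_K$, conditioned on $[-2R,2R]$. Then $e^{b_jt}G_0=c_jG_j$
for some $c_j>0$. For $0<\epsilon<1$, put
\[
M=(1-\epsilon)\,\mathrm{Id}+\frac{\epsilon}{K}\mathbf 1\mathbf 1^\top,\qquad
F_k=\frac{1}{1-\epsilon}\Big(G_k-\frac{\epsilon}{K}\sum_{l=1}^KG_l\Big).
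\]
The matrix $M$ is invertible with positive entries, and $\sum_kM_{jk}F_k=G_j$. For small
$\epsilon$, depending on $R$, the $F_k$ are linearly independent probability laws with positive
continuous densities. Let $P_0=p_0G_0$ and $P_k=p_kF_k$. By (\ref{eq:cand}), each
\[
\gamma^{(j)}=(b_j,w^{(j)}),\qquad w^{(j)}_k=p_0c_jM_{jk}/p_k,
\]
is a candidate. Its volume $\tilde f_j(\omega)$ is continuous in $\omega$. Under
$\gamma^{(j)}$, the law of $T$ in class $k$ is proportional to
\[
(1-\omega_k)F_k+\omega_kc_jM_{jk}e^{-b_jt}F_k .
\]
As $\epsilon\to0$ with $R$ fixed, this law converges in total variation to $G_k$ if $k\ne j$,
and to $(1-\omega_j)G_j+\omega_jG_0$ if $k=j$. As $R\to\infty$, the truncation becomes
negligible, and a draw from $G_0$ falls below draws from $G_1,\dots,G_K$ with probability
tending to one. The volume of the limiting laws therefore tends to $f_j(\omega)$. Both limits
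are uniform on $\Omega$.

Choosing $R$ large and then $\epsilon$ small, we ensure that the continuous map
$\omega\mapsto\omega^*+\Lambda^{-1}\{f(\omega)-\tilde f(\omega)\}$ sends $\Omega$ into itself.
By Brouwer's theorem it has a fixed point, at which
$\tilde f(\omega)=(\mu_1,\dots,\mu_K)$. Fix this $\omega$.

\medskip\noindent\emph{Step 3: the instrument.}
Let $\cN_0$ be the span of those $w^{(j)}$ with $\mu_j\in\cM$. Its dimension is $K-s$, because
$M$ is invertible. Choose $u_0,\dots,u_s$ that sum to zero and span $\cN_0^\perp$. For
$a=0,\dots,s$, define
\[
P_0(dt,a)=\frac{P_0(dt)}{s+1},\qquad P_k(dt,a)=\{r_k(t)+\tau u_{ak}\}P_0(dt,a),
\]
with $\tau>0$ so small that the factors in braces are positive. Summing over $a$ returns the
law of Step 2. Hence (C1) and (C2) hold, and every $\mu(\gamma;P)$ is unchanged. The new law has
$\cN=\cN_0$, so its rank is $s$. The $K-s$ selected parameters $\gamma^{(j)}$ are still
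candidates, because $w^{(j)}$ is orthogonal to every $u_a$. By Theorem~\ref{th:count} there are
no others. \qed

\section{Approximate solutions of the verification equation}
\label{app:B}

This appendix is deterministic, and $n$ is only an index. The first lemma explains how
coalescing slopes produce an invariant space of polynomials.

\begin{lemma}
\label{lem:limit}
Let $m\ge1$, and let $\beta_{n0},\dots,\beta_{nm}\in\R^d$ tend to $\beta$, with smallest mutual
distance $\delta_n>0$. Along a subsequence there are functions
\[
F_{nl}(z)=\sum_{i=0}^ma_{nli}\,e^{\beta_{ni}^\top z},\qquad
a_{nli}=O(\delta_n^{-m}),\qquad l=0,\dots,m,
\]
that converge uniformly on bounded sets to $q_l(z)e^{\beta^\top z}$, where $q_0,\dots,q_m$ is a
basis of an invariant space of polynomials.
\end{lemma}

\begin{proof}
Multiplying by $e^{-\beta^\top z}$, we may assume that $\beta=0$. Let $\langle F,G\rangle$ be the
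Euclidean inner product of the vectors of partial derivatives at $0$, of order at most $m$, of
$F$ and $G$. Let $E_n$ be the span of the $m+1$ exponentials. For
$F=\sum_ia_ie^{\beta_{ni}^\top z}$ and a polynomial $p$, we have
$p(\partial)F(0)=\sum_ia_ip(\beta_{ni})$. The polynomial
\[
p_i(b)=\prod_{l\ne i}
\frac{(b-\beta_{nl})^\top(\beta_{ni}-\beta_{nl})}{|\beta_{ni}-\beta_{nl}|^2}
\]
has degree $m$ and coefficients $O(\delta_n^{-m})$, and it gives $a_i=p_i(\partial)F(0)$. Thus
$|a_i|\le c\,\delta_n^{-m}\langle F,F\rangle^{1/2}$. In particular,
$\langle\cdot,\cdot\rangle$ is an inner product on $E_n$, and an orthonormal basis
$F_{n0},\dots,F_{nm}$ has coefficients of the required size. Along a subsequence, the Taylor
polynomials of degree $m$ of these functions converge to orthonormal polynomials
$q_0,\dots,q_m$.

Let $F=\sum_ia_ie^{\beta_{ni}^\top z}$ be one of the basis functions. Write
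$F(z)=\sum_{j\ge0}H_j(z)/j!$, where $H_j(z)=\sum_ia_i(\beta_{ni}^\top z)^j$. The sequence $H_j(z)$
obeys the linear recurrence with characteristic polynomial
$\prod_{i=0}^m(x-\beta_{ni}^\top z)$. For $z$ in a bounded set, the absolute values of the
nonleading coefficients sum to at most some $\tau_n\to0$. Once $\tau_n\le1$, induction gives
\[
|H_j(z)|\le\tau_n\max_{i\le m}|H_i(z)|=O(\tau_n)\qquad\text{for all }j>m .
\]
Hence $F_{nl}\to q_l$ uniformly on bounded sets. Taking $j=m+1$ also shows that the derivatives
of $F_{nl}$ at $0$ of order $m+1$ tend to zero.

Let $\partial$ be any first-order partial derivative. The derivatives of $\partial F_{nl}$ at $0$
of order at most $m$ now converge to those of $\partial q_l$. Since $E_n$ is invariant,
$\partial F_{nl}=\sum_i\langle\partial F_{nl},F_{ni}\rangle F_{ni}$. In the limit,
$\partial q_l=\sum_i\langle\partial q_l,q_i\rangle q_i$, so the span of the $q_l$ is invariant.
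\end{proof}

\begin{lemma}
\label{lem:cover}
In the setting of Theorem~\ref{th:upper}(b), there are a neighbourhood $\cU_1$ of $P^*$ and
constants $c,\varepsilon_0>0$ with the following property. For every law $P\in\cU_1$, whether or
not it obeys (\ref{eq:model}), and every $0<\varepsilon\le\varepsilon_0$, the set
$\Gamma(P,\varepsilon)$ is a union of $\sum_jm_j$ possibly empty sets, of which $m_j$ have
diameter at most $c\,\varepsilon^{1/m_j}$, $j=1,\dots,J$.
\end{lemma}

\begin{proof}
Otherwise there are laws $P^n\to P^*$ and numbers $\epsilon_n\to0$ such that
$\Gamma(P^n,\epsilon_n)$ has no such decomposition with $c=2n$. The map
$(P,\gamma)\mapsto\Psi_P(\gamma)$ is continuous and $\Gamma$ is compact. So the distance from
points of $\Gamma(P^n,\epsilon_n)$ to the finite set of candidates for $P^*$ tends to zero
uniformly.

Split $\Gamma(P^n,\epsilon_n)$ according to the nearest candidate. Along a subsequence, the part
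belonging to one candidate $(\beta,w)$, of multiplicity $m$, is not a union of $m$ sets of
diameter at most $2n\epsilon_n^{1/m}$. Choosing points one at a time, we find in this part $m+1$
points $(\beta_{ni},w_{ni})$, $i=0,\dots,m$, at mutual distances greater than
$n\epsilon_n^{1/m}$. They all converge to $(\beta,w)$.

By (C2) and the convergence of each $P_k^n$ in norm, there is $\kappa>0$ such that, for large $n$,
\begin{equation}
\Big\|\sum_kv_kP_k^n\Big\|\ge\kappa|v|\qquad\text{for all }v\in\R^K .
\label{eq:gram}
\end{equation}
Subtracting the values of $\Psi_{P^n}$ at two of the chosen points gives
\[
\kappa|w_{ni}-w_{nl}|\le2\epsilon_n+c_1|\beta_{ni}-\beta_{nl}| .
\]
Let $\delta_n$ be the smallest distance between their slopes. It follows that
$n\epsilon_n^{1/m}\le c_2(\delta_n+\epsilon_n)$. Since $\epsilon_n\le\epsilon_n^{1/m}$
eventually, we obtain $\delta_n>0$ and $\epsilon_n\delta_n^{-m}\to0$.

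Apply Lemma~\ref{lem:limit}, and put $v_{nl}=\sum_ia_{nli}w_{ni}\in\R^K$. Then
\[
\Big\|F_{nl}P_0^n-\sum_k(v_{nl})_kP_k^n\Big\|
\le\epsilon_n\sum_i|a_{nli}|=O(\epsilon_n\delta_n^{-m})\to0 .
\]
The measures $F_{nl}P_0^n$ converge in norm to $q_le^{\beta^\top z}P_0^*$. By (\ref{eq:gram}) the
vectors $v_{nl}$ are bounded, so along a further subsequence they converge to some $v_l$.
Therefore $q_le^{\beta^\top z}P_0^*=\sum_k(v_l)_kP_k^*$ for $l=0,\dots,m$. The candidate
$(\beta,w)$ then has multiplicity at least $m+1$, a contradiction.
\end{proof}

\end{document}
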